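# Pricing to a Pool at Any Monitoring Rate: Minimax Regret Beyond a Fixed Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

In the **pool** model of dynamic pricing, $n$ unit-demand customers check the price at Poisson rate $\lambda$ during a season of length $T$ and leave once they buy. The best published regret bound for $k$ price levels is $\tilde O(k^{2/3}n^{2/3})$, and it requires knowing $\lambda$.

We give a policy with regret $\tilde O(n^{2/3})$, with an absolute constant, for **every** $k$, $\lambda$ and $T$. The policy does not need to know $\lambda$. We also show that the minimax regret over all price sets is $\tilde\Theta(\min\{n^{2/3},\,n/(\lambda T)\})$ throughout the range $1\le\lambda T\le cn$. Four prices already force regret $\Omega(n^{2/3})$ when $\lambda T\approx\frac13\ln n$, so the pool is polynomially harder than the corresponding stream.

## 1 Introduction

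A shop has one season to sell a new coat to the people who follow it. Some shops are visited once a season, and others many times a day. The average number of visits per customer, $L=\lambda T$, determines how finely the shop can separate its customers through markdowns. It also determines how much the shop must learn. The right time to leave a high price can depend on a small group of low-valuation customers, and testing for that group gives a discount to everyone above it.

This is the pool model of [Anonymous, 2023], whose Theorem 5.2 states an $O(f(k)n^{3/4})$ regret bound. The later version [Cui et al., 2023] proves $\tilde O(k^{2/3}n^{2/3})$. These rates are expressed in $n$ and $k$ alone, assume that $\lambda$ is known, and have no matching lower bound. In this paper we determine how the cost of learning depends on $L$.

### 1.1 Our contribution

1. **One Policy for All Rates.** A single policy has regret $O(n^{2/3}\ln^7 n)$ for all $k,\lambda,T$, without knowing $\lambda$; see Theorem 5.1. It has two components.

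   a) **Pricing Time.** Given a shadow price for time, an optimistic rule is nearly optimal even though the pool is being depleted.

   b) **Learning One Number.** We calibrate the shadow price by sampling the demand curve locally at several resolutions. The calibration error enters the regret only quadratically.

2. **Optimality.** Together with a simple markdown for very long seasons, this policy is minimax optimal up to logarithmic factors for all $1\le L\le cn$; see Theorem 2.2.

3. **Separation from the Stream.** With four prices and $L=\frac13\ln n+O(1)$, every policy has regret $\Omega(n^{2/3})$; see Theorem 6.1. A four-price stream with equally many visits has regret $\tilde O(\sqrt n)$. Hence no bound of the form $\mathrm{poly}(L)\sqrt{kn}$ holds in the pool.

Our lower bounds choose the price set. We do not determine the rate for every individual pair $(k,L)$, and we do not claim tightness for $L<1$.

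### 1.2 Related Work

**Pricing in the pool model.** The closest work is [Cui et al., 2023]. The model, the optimality of markdowns among non-adaptive policies, the closed form and concavity of their revenue, and the learn-then-earn approach to the pool are theirs. They suggest that exploration is costlier in the pool because its effects persist. Theorem 6.1 proves such a separation. [Caldentey et al., 2017] study minimax regret for customers who monitor continuously.

**Pricing in the stream model.** [Kleinberg and Leighton, 2003] prove a lower bound with exponent $2/3$ by hiding one slightly better price. Section 6.2 adapts that idea to many hidden prices. See [Cesa-Bianchi et al., 2019] for finitely many valuations.

**Bandits and resource constraints.** We use upper confidence bounds [Auer et al., 2002], their combination with shadow prices [Badanidiyuru et al., 2018], and re-solving [Jasin and Kumar, 2012].

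**Sublinear estimation.** Our estimator uses multilevel Monte Carlo [Giles, 2008], which [Blanchet et al., 2019] apply to stochastic optimization. Its on-demand construction of a monotone curve follows the idea of local reconstruction [Ailon et al., 2008, Saks and Seshadhri, 2010].

## 2 Formulation

There are prices $1=v_1>\dots>v_k\ge0$ and $n$ customers, of whom $n_i\ge0$ have valuation $v_i$. Each customer monitors the price at the points of an independent Poisson process of rate $\lambda$ on $[0,T]$. She buys and leaves the first time she sees a price at most her valuation. The seller observes only sales.

### 2.1 Policies, Revenue, and Benchmarks

A policy is a predictable, possibly randomized, price process $(X_t)$. As in [Anonymous, 2023], the benchmark $\mathrm{OPT}(\mathcal I)$ is the expected revenue of the best non-adaptive policy that knows the instance $\mathcal I$.

**Definition 2.1 (Minimax Regret).** Let $\mathrm{Regret}(\pi)=\sup_{(n_i)}\big(\mathrm{OPT}(\mathcal I)-\mathrm{Rev}(\pi,\mathcal I)\big)$. Let $R^*(n,k,L)$ be the supremum of $\inf_\pi\mathrm{Regret}(\pi)$ over sets of $k$ prices, where $\pi$ knows everything except $(n_i)$. Let $R^*(n,L)=\sup_kR^*(n,k,L)$.

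Any price $p\in[0,1]$ can be replaced by the smallest $v_i\ge p$, with the same sales and no less revenue. We may therefore design policies with arbitrary prices. The same observation shows that $R^*(n,k,L)$ is non-decreasing in $k$.

**Theorem 2.2 (Main Result).** *There are absolute constants $c,C>0$ such that the following hold for all sufficiently large $n$.*

*(i) A policy that knows neither $(n_i)$ nor $\lambda$ has regret at most $Cn^{2/3}\ln^7n$ for all $k,\lambda,T$.*

*(ii) For $1\le L\le cn$,*
$$\frac{c}{\ln^5n}\min\Big\{n^{2/3},\frac nL\Big\}\le R^*(n,L)\le\min\Big\{Cn^{2/3}\ln^7n,\frac nL\Big\}.$$

*(iii) For every $k\ge4$, we have $cn^{2/3}\le\sup_LR^*(n,k,L)\le Cn^{2/3}\ln^7n$.*

This follows from Proposition 4.1 and Theorems 5.1, 6.1 and 6.2.

We rescale time so that $\lambda=1$ and the horizon is $L$. Throughout, $n$ is large, $c$ and $C$ are absolute constants that may change between lines, and
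$$\rho=n^{-1/3},\qquad \iota=20\ln n.$$

## 3 Preliminaries

### 3.1 Known Demand

Let $P=\{1/K,2/K,\dots,1\}$, with $K=\lceil n^{1/3}\rceil$ except in Section 6.2. A *curve* is a non-increasing function $N:P\to[0,1]$. The curve of a pool gives the number of customers with valuation at least $p$, divided by $n$. Put $\nu_v=N(v)-N(v+1/K)$, where $N(1+1/K)=0$. Revenues associated with curves are also divided by $n$, and $\|\cdot\|$ is the supremum norm.

Consider a deterministic path that spends time $t_p$ at price $p$. Write $t[u,v]=\sum_{u\le p\le v}t_p$. A customer of valuation $v$ pays at least $u$ only if she monitors while the price is in $[u,v]$. For a markdown this condition is also sufficient. Hence the expected revenue is at most $W-f(\mathbf t)$, with equality for a markdown, where
$$f(\mathbf t)=\frac1K\sum_{u\le v}\nu_ve^{-t[u,v]},\qquad W=f(\mathbf 0)\le1.\tag{1}$$
Let $V(N,\ell)$ be the maximum of $W-f(\mathbf t)$ subject to $\sum_pt_p=\ell$.

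Under a markdown, the expected payment $g_v$ at valuation $v$ satisfies $g_v-g_{v-1/K}=(1-e^{-t_v})(v-g_{v-1/K})$. Calling this increment $w_v$, we get
$$W-f(\mathbf t)=\sum_pN(p)w_p,\qquad0\le w_p\le\min\{t_p,1\},\qquad\sum_pw_p\le1.\tag{2}$$
So $V$ is non-decreasing and 1-Lipschitz in $N$. By (1), it has the same properties in $\ell$.

Rounding prices and valuations down to multiples of $1/K$ does not reduce the time spent in $[u,v]$ for any $u\in P$. Thus every instance with curve $N$ satisfies
$$\mathrm{OPT}(\mathcal I)\le n\big(V(N,L)+1/K\big).\tag{3}$$

### 3.2 A Shadow Price for Time

For $\mu\in(0,1]$, define
$$\Phi(N,\mu)=\max_{\ell\ge0}\big(V(N,\ell)-\mu\ell\big),\qquad G(N,\mu)=W-\Phi(N,\mu).$$
Let $H(N,\mu)$ be a maximizer, which we call the *planned duration*. We omit arguments when they are clear. Note that $\mu H\le G\le1$ and that $G$ is non-decreasing in $\mu$.

**Lemma 3.1 (Curvature).**

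*(a) If $V(N,\ell)-\mu\ell\ge\Phi-\varepsilon$, then $\mu|\ell-H|\le\sqrt{3\varepsilon G}+3\varepsilon$. In particular, $H$ is unique.*

*(b) $G\le\iota\mu(H+1)$.*

*(c) If $\ell\ge0$ and $d=H-\ell$ lies in $[0,(\ell+1)/(4\iota)]$, then*
$$V(N,\ell)-\mu\ell\ge\Phi-\frac{2\iota\mu d^2}{\ell+1}-\frac1n.$$

*Proof.* The case $W=0$ is trivial. Otherwise let $F(\ell)=W-V(N,\ell)>0$.

(a) The function $\ln f$ is convex, so $\ln F$ is convex. By optimality, $F(\ell)\ge F(H)-\mu(\ell-H)$ for all $\ell\ge0$. Taking one-sided derivatives shows that $-\mu/F(H)$ is a subgradient of $\ln F$ at $H$. With $z=\mu(\ell-H)/F(H)$, this gives
$$\varepsilon\ge F(H)(e^{-z}-1+z)\ge F(H)\min\{z^2,|z|\}/3.$$
Now use $F(H)\le G$.

(b) Let $\mathbf t$ attain $V(N,H)$. The first-order conditions are
$$\frac1K\sum_{u\le p\le v}\nu_ve^{-t[u,v]}\le\mu\quad\text{for every }p,\text{ with equality if }t_p>0.\tag{4}$$
Call $p$ a *cut* if the interval $\big(\sum_{u<p}t_u,\sum_{u\le p}t_u\big]$ contains an integer. There are at most $H$ cuts. By (4), pairs $(u,v)$ that enclose a cut contribute at most $\mu H$ to $f(\mathbf t)$.

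The other prices form at most $H+1$ runs, each of total duration less than 1. In a run $u_1<\dots<u_m$, condition (4) at $u_j$ gives $\frac1K\sum_{i\ge j}\nu_{u_i}\le e\mu/j$. So the pairs inside the run contribute at most $e\mu(1+\ln K)$. Since $G=f(\mathbf t)+\mu H$, the claim follows.

(c) Assume $d>0$ and put $\zeta=d/H$. Write (1) as $\sum_ic_ie^{-y_i}$, where $\sum_ic_i\le1$ and $y_i\le H$. By (4), $\sum_ic_iy_ie^{-y_i}=\mu H$. Using the durations $(1-\zeta)\mathbf t$ gives
$$\Phi-\big(V(N,\ell)-\mu\ell\big)\le\sum_ic_ie^{-y_i}\big(e^{\zeta y_i}-1-\zeta y_i\big).$$
If $y_i\le\iota$, then $\zeta y_i\le d\min\{1,\iota/H\}\le2\iota d/(\ell+1)\le1/2$. The bracket is then at most $(\zeta y_i)^2$, so these terms total at most $2\iota\mu d^2/(\ell+1)$. If some $y_i>\iota$, then $H>\iota$ and $\zeta\le1/2$, so those terms total at most $e^{-\iota/2}$. □

The shadow price reduces the problem to pointwise maximization. For $r,s\in[0,1]$, define
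$$r_N(s)=\max_{p:N(p)>s}\Big(p-\frac\mu{N(p)-s}\Big)_+,\qquad s_N(r)=\max_{p>r}\Big(N(p)-\frac\mu{p-r}\Big)_+,$$
where an empty maximum is 0. If $s_N(r)>0$, let $p(r)$ be the largest maximizer and put $a_N(r)=\mu/(p(r)-r)$. Otherwise put $a_N(r)=0$. Let $r^+$ be the smallest element of $P$ above $r$.

**Lemma 3.2 (Local Representation).**
$$\Phi=\int_0^1r_N(s)\,ds,\qquad G=\int_0^1\big(N(r^+)-s_N(r)\big)\,dr,\qquad\mu H=\int_0^1a_N(r)\,dr.$$
*Moreover, $\Phi((N-S)_+,\mu)=\int_S^1r_N(s)\,ds$ for $S\in[0,1]$.*

*Proof.* Under a markdown, every past buyer has valuation at least the current price $p$. So expected cumulative sales satisfy $\dot s=N(p)-s$. Discarding idle time, revenue minus $\mu$ times duration equals $\int\big(p-\mu/(N(p)-s)\big)\,ds$, which is at most $\int r_N$.

The largest maximizer in $r_N(s)$ is non-increasing in $s$, because the advantage of a higher price over a lower one is non-increasing in $s$. Posting it while $r_N(s)>0$ gives a markdown with sales rate at least $\mu$, which attains the bound. Shifting $s$ gives the last assertion.

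Both $\int r_N$ and $\int s_N$ equal the area of
$$\{(s,r)\in[0,1]^2:(N(p)-s)_+(p-r)_+>\mu\text{ for some }p\}.$$
Since $W=\int N(r^+)\,dr$, the formula for $G$ follows.

Finally, $-H$ is a subgradient of $\Phi$ in $\mu$. Ties in the definition of $s_N(r)$ occur for finitely many $r$. Differentiating $\int s_N$ by dominated convergence gives $H=\int_{\{s_N>0\}}dr/(p(r)-r)$. □

**Lemma 3.3 (Stability).** *If $\|N-\tilde N\|\le h$, then, at the same $\mu$,*
$$|G-\tilde G|\le2h,\qquad\mu|H-\tilde H|\le6h,\qquad\int_0^1(a_N-a_{\tilde N})^2\,dr\le\mu h(H+\tilde H+\iota).$$

*Proof.* The first bound follows from (2). Write $a,\tilde a$ for the two functions. Their supports are intervals $[0,r_0)$ and $[0,\tilde r_0)$, say with $r_0\le\tilde r_0$.

The function $s_N$ is Lipschitz, with $s_N'=-a^2/\mu$ almost everywhere. The difference $s_N-s_{\tilde N}$ is at most $h$ in absolute value and vanishes at $\tilde r_0$. So integration by parts gives, for any $\varphi$ of finite total variation $\operatorname{var}\varphi$,
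$$\Big|\int_0^{\tilde r_0}(a^2-\tilde a^2)\varphi\,dr\Big|\le\mu h\big(|\varphi(0+)|+\operatorname{var}\varphi\big).\tag{5}$$

On $[0,r_0)$ put $b(r)=p(r)-r$, and define $\tilde b$ likewise. The advantage of a higher price in $s_N(r)$ increases with $r$, so $p(r)$ is non-decreasing. Hence $\operatorname{var}b\le2$. The total decrease of $\ln b$ is $\int dr/b=H$. Since $b(0+)\ge1/K$ and $b\le1$, we get $\operatorname{var}\ln b\le2H+\ln K$.

First take $\varphi=1/(a+\tilde a)$. Then $\mu\varphi$ equals $(1/b+1/\tilde b)^{-1}$ before $r_0$ and $\tilde b$ afterwards. It lies in $[0,1]$, is 1-Lipschitz in each of $b,\tilde b$, and has one further jump at $r_0$. So its variation is at most 5, and (5) gives the second bound.

Next take $\varphi=(a-\tilde a)/(a+\tilde a)$. This equals $\tanh(\frac12\ln(\tilde b/b))$ before $r_0$ and $-1$ afterwards. Its variation is at most $H+\tilde H+\ln K+2$, and (5) gives the third bound. □

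### 3.3 The Random Pool

We use three standard facts. See [Brémaud, 1981] for the martingales and likelihood ratios behind the first two.

- **(F1)** Let $D$ count sales, with intensity $\Lambda$, and let $g$ be predictable with values in $[0,1]$. Put $A_t=\int_0^tg\,dD$ and $B_t=\int_0^tg\Lambda\,d\tau$. With probability at least $1-n^{-10}$, we have $|A_t-B_t|\le C(\sqrt{\iota A_t}+\iota)$ for all $t$. This follows from the maximal inequality for the supermartingales $\exp(\theta(A_t-B_t)-\theta^2B_t)$, with $\theta=\pm2^{-j}$ and $1\le j\le\log_2n$.
- **(F2)** Suppose an observed counting process has intensity $\alpha_t$ under one law and $\beta_t$ under another. Up to any bounded stopping time, $2\,\mathrm{TV}^2\le\mathrm{KL}\le\mathbb E_\alpha\int(\alpha_t-\beta_t)^2/\beta_t\,dt$.
- **(F3)** The empirical distribution function of $m$ i.i.d. variables is uniformly within $z$ of the true one, except with probability $2e^{-2mz^2}$ [Massart, 1990].

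**Lemma 3.4 (Short Experiments See a Stream).** *Let at most $n$ customers monitor at a common rate at most 2. An adaptive experiment of duration at most $\omega$ observes their sales, possibly merged with an independent Poisson process. For each price $p$ it may use, suppose that $\beta(p)\ge n/10$ is within $y$ of the initial event rate at $p$. Then its history is within total variation distance*
$$C\sqrt{\omega\,(y^2+n\omega+n^2\omega^2)/n}$$
*of its history in a stream whose event rate at $p$ is always $\beta(p)$.*

*Proof.* Let $D$ be the number of customers who monitor during $[0,\omega]$. Then $\mathbb ED^2\le C(n\omega+n^2\omega^2)$, and the true intensity is always within $y+2D$ of $\beta(X_t)$. The observed intensity is the conditional expectation of the true one. Apply Jensen's inequality and (F2). □

For a policy with prices in $P$, let $N_t$ be the curve of the remaining pool, and put
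$$Q_t=\int_0^tX_\tau N_\tau(X_\tau)\,d\tau.$$
The expected revenue up to time $t$ is $n\,\mathbb EQ_t$.

**Lemma 3.5 (Fluid Comparison).** *With probability at least $1-n^{-2}$, for all $t,\ell\ge0$,*
$$Q_t+V(N_t,\ell)\le V(N_0,t+\ell)+\iota^2\rho.$$

*Proof.* Let $x_t(v)$ be the time spent so far at prices at most $v$. We may give each customer an independent $\mathrm{Exp}(1)$ threshold and let her buy when $x_t(v)$ reaches it.

With the stated probability, all thresholds are at most $\iota$, and by (F3) the remaining mass at each $v\in P$ is always within $\sqrt{\iota\nu_v/n}$ of $\nu_ve^{-x_t(v)}$. These errors sum to at most $\sqrt{\iota K/n}$.

Regard the realized path as deterministic, with expected revenue $\bar Q_t$ and expected remaining curve $\bar N_t$. Concatenating paths and using (1) gives $\bar Q_t+V(\bar N_t,\ell)\le V(N_0,t+\ell)$. Also $\|N_t-\bar N_t\|\le\sqrt{\iota K/n}$. Class $v$ is empty once $x_t(v)>\iota$, so $Q_t-\bar Q_t\le\iota\sqrt{\iota K/n}$. The total error is $O(\iota^{3/2}\rho)$. □

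## 4 Non-adaptive Policy

A very long season requires no learning.

**Proposition 4.1 (Linear Markdown).** *The path $X_t=1-t/L$ earns at least the sum of the valuations minus $n/L$ in expectation. It can be run without knowing $\lambda$.*

*Proof.* A customer of valuation $v$ pays less than $u\le v$ with probability $e^{-L(v-u)}$. Integrating over $u$ bounds her expected shortfall by $1/L$. In the original time unit the path is $1-t/T$. □

## 5 Adaptive Policy

**Theorem 5.1 (Uniform Regret Bound).** *There is a policy that knows only $n$, $T$ and the prices and has regret at most $Cn^{2/3}\ln^7n$.*

Until Section 5.4, assume that $\lambda$ is known. By Proposition 4.1 we may also assume $L\le2n^{1/3}$.

The policy works in epochs. Each epoch finds a shadow price whose planned duration slightly exceeds the remaining time $\ell$, and then uses it for time $\ell/2$. For a large constant $C_0$, set
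$$Z(\mu)=5\iota\mu(\ell+1),\qquad\delta(\mu)=\frac{C_0\iota\sqrt{\rho Z(\mu)}}\mu,\qquad\mu_{\min}=\frac{\iota^6\rho}{\ell+1}.$$
Here $Z$ will bound $G$, and $\delta$ is the tolerated error in duration. For $\mu\in[\mu_{\min},1]$,
$$Z\ge\iota^7\rho,\qquad\mu\delta^2=5C_0^2\iota^3\rho(\ell+1),\qquad\delta\le\frac{\ell+1}{100\iota}.\tag{6}$$

To *test* $\mu$, call the procedure Estimate$(\mu,Z(\mu))$ of Section 5.1. Declare $\mu$ *long* if the output exceeds $\ell+5\delta(\mu)$, and *short* otherwise. Since $H(N,1)=0$, we declare $\mu=1$ short without a test.

**Algorithm 1: Learn and Earn with a Shadow Price**

```
while the remaining time exceeds 2ι²ρ do
    ℓ ← remaining time − ι²ρ
    // Learning phase, padded with price 1 to last exactly ι²ρ
    μ ← 1
    while μ/2 ≥ μ_min and μ/2 tests short do μ ← μ/2
    if μ/2 < μ_min then call the epoch "slack"
    else
        bisect [μ/2, μ] for ⌈log₂ n⌉ steps, keeping the left
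          endpoint long and the right endpoint short
        μ ← right endpoint
    // Earning phase
    run Earn(μ) for time ℓ/2
end
post price 1 for the rest of the season
```

There are at most $\iota$ epochs, each with at most $\iota$ tests.

### 5.1 Learning the Shadow Price

We cannot afford to learn the whole curve accurately. Lemma 3.2 lets us sample it instead.

**Proposition 5.2 (Duration Estimate).** *There is a procedure Estimate$(\mu,Z)$, lasting at most $\iota\rho$, with the following property. Let $N$ be any curve determined before the call, and suppose $Z\ge\max\{G(N,\mu),\iota\mu,\iota^2\rho\}$. Except with probability $n^{-2}$, either the pool's curve is more than $2\iota^2\rho$ from $N$ at some time during the call, or the output $\hat H$ satisfies*
$$\mu|\hat H-H(N,\mu)|\le C\iota\sqrt{\rho Z}.$$

*Proof.* Let $\eta=C_1\iota\sqrt{\rho Z}$, where $C_1\ge4$ is chosen below. If $\eta\ge1$, output 0. Otherwise let $h_j=2^{-j}$, and choose $J\le\iota$ with $\eta/2<h_J\le\eta$. Note that $h_J\ge2\iota^2\rho$.

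We first describe one run in a stream with event rates $n(1+M(p))$, where $M$ is fixed and $\|M-N\|\le2\iota^2\rho$.

*Step 1: approximate curves.* For $1\le j\le J$ and $p\in P$, define a table entry $Y_j(p)$ as follows. Post $p$ for time $\iota/(nh_j^2)$, estimate $M(p)$ from the count, and round to the nearest multiple of $h_j$ in $[0,1]$.

Entries are measured only when needed, and at most once per run. In a stream we may regard the whole table as drawn in advance. By Poisson tail bounds, with probability $1-o(1)$ every entry satisfies $|Y_j(p)-N(p)|\le3h_j$. Condition on such a table.

Arrange $P$ as a balanced binary search tree. Starting at the root, define $N^j(p)$ by clamping $Y_j(p)$ between the values of $N^j$ at its nearest higher-priced and lower-priced ancestors. Use 0 and 1, respectively, when these are missing. Then $N^j$ is a curve with values in $h_j\mathbb Z$. Since $N$ is monotone, induction down the tree gives $\|N^j-N\|\le3h_j$.

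Evaluating $N^j(p)$, or finding the largest $p$ with $N^j(p)\ge y$, takes one descent of the tree and uses at most $\iota$ entries. Set $N^0\equiv0$ and $a_j=a_{N^j}$. By Lemma 3.3,
$$\mu H(N^j,\mu)\le G(N^j,\mu)\le Z+6h_j,\qquad\int_0^1(a_j-a_{j-1})^2\,dr\le Ch_j(Z+h_j).\tag{7}$$

*Step 2: evaluating $a_j(r)$.* Scan the levels $y=N^j(r^+),\,N^j(r^+)-h_j,\dots$ in order. At each level, find the largest $p$ with $N^j(p)\ge y$ and record $N^j(p)-\mu/(p-r)$. Stop when $y\le0$ or $y$ is at most the best record.

This finds the maximizer whenever $s_{N^j}(r)>0$, and it visits only levels above $s_{N^j}(r)$. For uniform $r$, Lemma 3.2 and (7) bound the expected number of descents by $G(N^j,\mu)/h_j+2\le C(Z+h_j)/h_j$.

*Step 3: sampling.* For each $j\ge1$, average $a_j(r)-a_{j-1}(r)$ over
$$m_j=\big\lceil Jh_j(Z+h_j)/\eta^2\big\rceil$$
independent uniform points $r$. Sum these averages. The sum has mean $\mu H(N^J,\mu)$, which is within $18\eta$ of $\mu H(N,\mu)$. By (7), its variance is at most $C\eta^2$. So its error is at most $C\eta$ with probability at least $19/20$.

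Using $Z\ge\iota^2\rho$, the expected duration of the run is at most
$$C\sum_{j=1}^Jm_j\cdot\frac{Z+h_j}{h_j}\cdot\frac{\iota^2}{nh_j^2}\le\frac{C\iota^4(1+Z/\eta)^2}{n\eta^2}\le\frac{C\rho}{C_1^2}.$$

*Step 4: returning to the pool.* Merge the real sales with artificial Poisson events of rate $n$. Abort the run, with value 0, at time $c_1\rho$. Let $M$ be the pool's curve at the start of the run.

Choose $c_1\le1/2$ so that Lemma 3.4 gives distance at most $1/20$, even with $y=\rho n$. Then choose $C_1$ so that the stream run aborts with probability at most $1/20$. Given any past with $\|M-N\|\le2\iota^2\rho$, the real run is accurate with probability at least $3/4$.

Output the median of $\lceil\iota\rceil$ fresh runs, divided by $\mu$. Azuma's inequality bounds the failure probability by $e^{-\iota/8}\le n^{-2}$. □

Take $C_0\ge12$ and at least as large as the constant in Proposition 5.2.

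**Lemma 5.3 (Calibration).** *Let $N^\circ$ and $N$ be the curves before and after a learning phase, and let $\mu$ be its output. With probability at least $1-2\iota n^{-2}$,*
$$\|N-N^\circ\|\le2\iota^2\rho,\qquad G(N,\mu)\le2Z(\mu),\qquad H(N,\mu)\le\ell+8\delta(\mu),$$
*and, unless the epoch is slack, $H(N,\mu)\ge\ell+\delta(\mu)$.*

*Proof.* Except with probability $n^{-2}$, at most $2\iota^2\rho n$ customers monitor during the phase. We apply Proposition 5.2 to $N^\circ$, inductively over the tests.

Each tested value $\mu'$ lies in $[\mu''/2,\mu'']$ for some $\mu''$ already declared short. If the earlier tests were accurate, then $H(N^\circ,\mu'')\le\ell+6\delta(\mu'')\le2\ell+1$. Lemma 3.1(b) gives
$$G(N^\circ,\mu')\le G(N^\circ,\mu'')\le4\iota\mu'(\ell+1)\le Z(\mu').$$
So the new test has error at most $\delta(\mu')$, except with probability $n^{-2}$.

The output $\mu$ is short, so $H(N^\circ,\mu)\le\ell+6\delta(\mu)$ and $G(N^\circ,\mu)\le Z(\mu)$. If the epoch is not slack, there is a long $\mu'$ with $1-1/n\le\mu'/\mu<1$. By homogeneity, $H(N^\circ,\mu)=H((\mu'/\mu)N^\circ,\mu')$. Lemma 3.3 then gives
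$$H(N^\circ,\mu)\ge\ell+4\delta(\mu')-\frac6{n\mu'}\ge\ell+3\delta(\mu).$$
Passing from $N^\circ$ to $N$ changes $G$ by at most $4\iota^2\rho\le Z$ and $H$ by at most $12\iota^2\rho/\mu\le\delta$. Both bounds on $H$ thus hold with a margin of $\delta$ to spare. □

### 5.2 Earning at a Given Shadow Price

Restart time at the beginning of an earning phase, so that $N_0=N$. Let $nS_t$ be the number of sales so far in the phase. Let $t_p$ and $D_p$ be the time spent and the number of sales at price $p$. For a large constant $C_2$, define
$$\beta_p=\frac{C_2(\sqrt{\iota D_p}+\iota+\rho D_p)}{nt_p},\qquad U(p)=\min\Big\{1,\ \frac{D_p/n+\int_0^tS_\tau\mathbf 1\{X_\tau=p\}\,d\tau}{t_p}+\beta_p\Big\}.$$
If $t_p=0$, set $\beta_p=\infty$ and $U(p)=1$.

The procedure **Earn$(\mu)$** updates these quantities after each sale and at each multiple of $1/n$. It posts a price that maximizes
$$p-\frac{\mu}{U(p)-S_t}$$
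among those with $U(p)>S_t$. If there is none, it posts 1.

The rule works because $N_t(p)+S_t$ is non-decreasing in $t$. Indeed, a sale raises $S_t$ by $1/n$ and lowers $N_t(p)$ by at most $1/n$. In particular,
$$N_t\ge(N-S_t)_+.\tag{8}$$

**Lemma 5.4 (Optimism).** *Let $\sigma$ be the first time at which $r_N(S_t)=0$, capped at $\ell/2$. Put $N'=(N-S_\sigma)_+$. With probability at least $1-n^{-2}$,*
$$Q_\sigma-\mu\sigma+\Phi(N',\mu)\ge\Phi(N,\mu)-\iota^2\rho.$$

*Proof.* By (F1), the fraction in $U(p)$ is always within $\beta_p$ of the average of $N_\tau(p)+S_\tau$ over past times at price $p$. This quantity is non-decreasing, so even between updates
$$N(p)\le U(p)\le N_t(p)+S_t+\min\{1,2\beta_p\}.$$
Before $\sigma$, the left inequality implies $(X_t-r_N(S_t))(U(X_t)-S_t)\ge\mu$, where the first factor lies in $(0,1]$. The right inequality then gives, for almost every $t<\sigma$,
$$\big(X_t-r_N(S_t)\big)N_t(X_t)\ge\mu-\min\{1,2\beta_{X_t}\}.\tag{9}$$

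The stored value of $t_p$ lags by at most $1/n$. Using the final counts $D_p$ and Cauchy–Schwarz,
$$\int_0^\sigma\min\{1,2\beta_{X_t}\}\,dt\le\frac{2K}n+\frac{C\iota}n\sum_p\big(\sqrt{\iota D_p}+\iota+\rho D_p\big)\le C\iota^{3/2}\rho.$$
By (F1), and because $r_N$ is non-increasing,
$$\int_0^\sigma r_N(S_t)N_t(X_t)\,dt\ge\int_0^\sigma r_N(S_{t-})\,dS_t-\rho\ge\int_0^{S_\sigma}r_N(s)\,ds-\rho.$$
Integrate (9) and apply Lemma 3.2. □

### 5.3 Regret Decomposition

**Lemma 5.5 (Loss in One Epoch).** *Let $N^\circ$ and $N^+$ be the curves at the start and end of an epoch. With probability at least $1-3\iota n^{-2}$,*
$$V(N^\circ,\ell+\iota^2\rho)\le Q_{\ell/2}+V(N^+,\ell/2)+C\iota^6\rho.$$

*Proof.* Assume the events of Lemmas 3.5, 5.3 and 5.4. The left side is at most $V(N,\ell)+3\iota^2\rho$. Since $V(N,\ell)\le\Phi(N,\mu)+\mu\ell$, Lemma 5.4 gives
$$V(N,\ell)\le Q_\sigma+\Phi(N',\mu)+\mu(\ell-\sigma)+\iota^2\rho.\tag{10}$$

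We first show that the policy has stayed on schedule. Let $H'=H(N',\mu)$. By (8) and Lemmas 3.5 and 5.4,
$$V(N,\sigma+H')-\mu(\sigma+H')\ge Q_\sigma-\mu\sigma+\Phi(N',\mu)-\iota^2\rho\ge\Phi(N,\mu)-2\iota^2\rho.$$
Lemma 3.1(a), with $G\le2Z$, yields $|\sigma+H'-H(N,\mu)|\le\delta$. Hence $d=H'-(\ell-\sigma)$ is at most $9\delta$, and $d\ge0$ unless the epoch is slack.

*Case $d\ge0$.* Then $H'>0$. If $r_N(S_\sigma)$ were 0, we would have $\Phi(N',\mu)=0$ and so $H'=0$. Therefore $\sigma=\ell/2$, and $N'\le N^+$ by (8). Lemma 3.1(c) and (6) give
$$\Phi(N',\mu)+\frac{\mu\ell}2\le V(N^+,\ell/2)+\frac{C\iota\mu\delta^2}{\ell+1}+\frac1n\le V(N^+,\ell/2)+C\iota^4\rho.$$

*Case $d<0$.* The epoch is slack, so $\mu\ell\le2\iota^6\rho$. If $\sigma<\ell/2$, then $\Phi(N',\mu)=0$. Otherwise $H'<\ell/2$, and $\Phi(N',\mu)\le V(N',H')\le V(N^+,\ell/2)$.

In both cases, substitute into (10) and use $Q_\sigma\le Q_{\ell/2}$. □

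Now sum Lemma 5.5 over the epochs. The $V$ terms telescope, and the last one is at most $2\iota^2\rho$. The failure events have total probability $O(\iota^2n^{-2})$. By (3), the regret is at most $Cn\iota^7\rho$. This proves Theorem 5.1 for known $\lambda$.

### 5.4 Unknown Monitoring Rate

Begin by posting $v_k$, which everyone accepts, until $m=\lceil\iota n^{2/3}\rceil$ sales occur. In the original time unit, set $\hat\lambda=m/\int(n-D_t)\,dt$, where $D_t$ counts these sales.

On an unlimited horizon, $m\lambda/\hat\lambda$ has the $\mathrm{Gamma}(m,1)$ law. So $|\lambda/\hat\lambda-1|\le\rho$ except with probability $2n^{-5}$. On this event the phase takes rescaled time at most $4m/n$. If the season ends first, then $\mathrm{OPT}\le4m$. Otherwise the phase reduces $nV$ by at most $5m$.

If the estimated remaining horizon exceeds $n^{1/3}$, use Proposition 4.1. Otherwise the true remaining horizon is at most $2n^{1/3}$, and we run Algorithm 1 with time unit $1/\hat\lambda$. Its durations and its parameters $Z,\delta,\mu_{\min}$ change by factors $1+O(\rho)$, which the inequalities above tolerate. The clock error matters in three further places.

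1. In Proposition 5.2, event rates change by at most $\rho n$. Step 4 allows for this.
2. In Earn, $D_p/(nt_p)$ changes by a relative amount at most $2\rho$. The term $\rho D_p$ in $\beta_p$ covers this.
3. In the tests, $\ell$ is off by at most $2\rho\ell$. Since $\rho\ell\le2$ and $\mu\le1$, this is at most $\iota\sqrt{\rho(\ell+1)}\le\delta$. The spare margin in Lemma 5.3 covers it.

This completes the proof of Theorem 5.1. □

## 6 Lower Bound on Regret

Both bounds in this section hold even when $\lambda$ is known.

### 6.1 Long Seasons

**Theorem 6.1 (Lower Bound for Long Seasons).** *There are constants $c,C_3>0$ such that, for large $n$ and $\frac13\ln n+C_3\le L\le cn$,*
$$R^*(n,k,L)\ge c\min\{n^{2/3},n/L\}\qquad\text{for every }k\ge L.$$
*At $L=\frac13\ln n+C_3$, the bound holds for every $k\ge4$.*

The idea is to place a large crowd between two small groups. The time owed to the upper group depends on the lower group, which cannot be observed without underselling to the crowd.

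*Proof.* We choose a large constant $\theta_0$, then a small $\alpha$, then a small $c$. Put
$$A=\lfloor\alpha\min\{n^{2/3},n/L\}\rfloor,\qquad C_3=3\theta_0+\ln(2/\alpha).$$
By the choice of $c$, we may assume that $A$ exceeds any constant depending on $\theta_0$.

We have $L-\ln(n/A)\ge3\theta_0$. Let $m\ge1$ be the largest integer with $(2m+1)\theta_0\le L-\ln(n/A)$. Then
$$L=\ln(n/A)+(2m+1)\theta\quad\text{for some }\theta\in[\theta_0,2\theta_0].$$
At the smallest allowed $L$ we have $m=1$.

*Instances.* Let $\Delta=1/(5m)$. There are $2m+2\le L$ prices:

- $m$ *high* prices $1-(j-1)\Delta$, for $j\in[m]$;
- the *middle* price $3/5$;
- $m$ *low* prices $2/5-(j-1)\Delta$, for $j\in[m]$;
- the price 0.

Call the low prices and 0 *cheap*. Instance $\mathcal I_1$ has $A$ customers at each high and each low price. The other $n-2mA\ge n/2$ customers are at the middle price. Instance $\mathcal I_0$ moves the customers at low index $j$ to low index $4\lceil j/4\rceil$, or to valuation 0 if that index exceeds $m$. At every price, the two demands differ by at most $4A$.

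*Benchmarks.* Define the *loss* as total valuation minus revenue. In $\mathcal I_1$, mark down with time $\theta$ at each high and low price and time $\ln(n/A)+\theta$ at the middle price.

Within the high or the low group, a customer misses her first $i$ affordable prices with probability $e^{-i\theta}$. Each miss costs $\Delta$, except that missing the group's last price costs at most 1. So the group loses at most $(mA\Delta+A)\sum_{i\ge1}e^{-i\theta}$ in expectation. The middle customers lose at most $Ae^{-\theta}$. The benchmark loss is therefore at most $CAe^{-\theta}$.

In $\mathcal I_0$, use only the occupied positive prices, and replace $\theta$ by $1.4\theta$. This is feasible because $1.4(m+1+\lfloor m/4\rfloor)\le2m+1$. The same calculation bounds the benchmark loss by $CAe^{-1.4\theta}$.

*The seller's decision.* Fix a policy. Let $\sigma$ be the first time one of the following happens:

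1. the total time at high prices reaches $1.2m\theta$;
2. the time at the middle price reaches 1;
3. the total time at cheap prices reaches $\omega=A/n$.

Then $\sigma<L$. Let $E$ be the event that condition 1 holds at $\sigma$.

We realize monitoring by independent $\mathrm{Exp}(1)$ clocks, one for each customer and price, running only while that price is posted. A middle customer uses a single clock for all cheap prices. By memorylessness this gives the correct law.

Condition on the clocks of the high customers, and on the identities and clocks of the middle customers whose middle clock is at most 1. These have the same law in both instances. With probability $1-o(1)$, at least $n/10$ other middle customers remain. Before $\sigma$, these customers and all customers below them buy only at cheap prices.

So $E$ is decided by an experiment of duration at most $\omega$ on this hidden pool. Compare both instances with the same stream, using Lemma 3.4 with $y=4A$. For small $\alpha$,
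$$|\mathbb P_0(E)-\mathbb P_1(E)|\le C\sqrt{A^3/n^2}+o(1)\le0.1.\tag{11}$$

*Each decision is costly in one instance.* First consider $\mathcal I_0$ on $E^c$.

- If condition 2 holds at $\sigma$, then at least $m/13$ high prices have been posted for at most $1.3\theta$. A customer at such a price whose own-price clock exceeds $1.3\theta$ and whose middle clock is at most 1 has bought below her valuation. She contributes loss at least $\Delta$.
- If condition 3 holds at $\sigma$, then each middle customer with middle clock above 1 and cheap clock at most $\omega$ contributes loss at least $1/5$.

Next consider $\mathcal I_1$ on $E$, and count time over the whole season.

- If the middle price receives time at most $\ln(n/A)+0.9\theta$, then each middle customer with a larger middle clock contributes loss at least $1/5$.
- Otherwise the low prices receive total time at most $0.9m\theta$, so at least $m/19$ of them receive at most $0.95\theta$. A customer at such a price whose own-price clock exceeds $0.95\theta$ contributes loss at least $\Delta$.

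These clock conditions define two middle counts and $2m$ counts indexed by a high or low price. Each count is binomial and does not depend on the policy. The means are at least $c'Ae^{-1.3\theta}$ in $\mathcal I_0$ and $c'Ae^{-0.95\theta}$ in $\mathcal I_1$, for a numerical constant $c'$.

Since $A$ is large, each count is at least half its mean with probability at least $1-10^{-5}$. By Markov's inequality, with probability at least $0.99$ this holds for the middle counts and for all but $m/100$ of the others.

By (11), either $\mathbb P_0(E^c)\ge0.45$ or $\mathbb P_1(E)\ge0.45$. Since $m\Delta=1/5$, the regret on one of the instances is at least
$$A\min\big\{c''e^{-1.3\theta}-Ce^{-1.4\theta},\ \ c''e^{-0.95\theta}-Ce^{-\theta}\big\},$$
where $c''$ and $C$ do not depend on $\theta_0$. For large $\theta_0$ this is $\Omega(A)$. □

### 6.2 Moderate Seasons

**Theorem 6.2 (Lower Bound for Moderate Seasons).** *For large $n$ and $1\le L\le\ln n$, we have $R^*(n,L)\ge cn^{2/3}/\ln^5n$.*

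*Proof.* Use the prices $\{0\}\cup P$ with
$$K=\lceil n^{1/3}\ln^5n\rceil,\quad\varepsilon=\frac1{2K},\quad a_*=\frac1{L+2},\quad q=\Big\lfloor K\sqrt{\tfrac{\varepsilon}{100L}}\Big\rfloor,\quad\gamma=\frac qK.$$
A *window* is an interval $[i\gamma,(i+1)\gamma)$ that meets $[a_*,1-a_*]$. There are at most $1/\gamma$ windows. In each, independently choose one of its $q$ prices uniformly at random, and call it a *needle*. Put
$$N(p)=1-p+\varepsilon\mathbf 1\{p\text{ is a needle}\}.$$
Each grid valuation below 1 has mass at least $\varepsilon$.

Given the needles, draw the $n$ valuations independently with tail probabilities $N$. It suffices to bound the average regret. The revenue of a fixed path is linear in the pool, so the average benchmark given the needles is at least $nV(N,L)$.

*Step 1: the curve without needles.* Under the curve $1-p$, a markdown has sales rate $a=\dot s=1-X-s$. Completing squares, its revenue is
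$$\int_0^L(1-s-a)a\,dt=V_0-\tfrac12(s_L-La_*)^2-\int_0^L(a-a_*)^2\,dt,\qquad V_0=\frac{La_*}2.\tag{12}$$

*Step 2: the benchmark.* At time $t$, post the needle of the window containing $1-a_*(1+t)$. Under the curve $1-p$, this gives $|s_t-a_*t|\le\gamma$ and $|a-a_*|\le2\gamma$. So (12) is at least $V_0-4.5L\gamma^2\ge V_0-0.045\varepsilon$.

The needles add $\varepsilon e^{-t}$ to the sales rate, and the price is at least $0.3$ for $t\le1$. Hence
$$V(N,L)\ge V_0+\varepsilon/10.\tag{13}$$

*Step 3: any policy.* Condition on the needles. Let $x_t(v)$ be the time spent at prices at most $v$, and put $\bar N_t(p)=\sum_{v\ge p}\nu_ve^{-x_t(v)}$. Given the sales history, the remaining valuations are i.i.d. with weights proportional to $\nu_ve^{-x_t(v)}$. So if $D_t$ counts sales, their observed intensity is
$$(n-D_t)\,\bar N_t(X_t)/\bar N_t(0).\tag{14}$$

The quantity $\bar N_t(0)$ decreases at rate $\bar N_t(X_t)$. We can therefore generate the sales from independent uniform variables $\xi_1,\dots,\xi_n$, with a sale whenever $\bar N_t(0)$ falls to some $\xi_i$. Let $\bar Q=\int_0^LX_t\bar N_t(X_t)\,dt$. The expected revenue exceeds $n\,\mathbb E\bar Q$ by at most
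$$\int_0^1\mathbb E\Big|\frac{\#\{i:\xi_i<z\}}z-n\Big|\,dz\le2\sqrt n.\tag{15}$$

Let $t_p$ be the time spent at $p$, and put $z_p=\min\{t_p,1\}$. By (1), $\bar Q$ is at most the revenue of the markdown with these durations. By (2), the needles add at most $\varepsilon\sum_{\text{needles}}z_p$ to the value in (12).

During a stay at $p$, the rate in (12) has the form $be^{-t}$. For every $b$,
$$\int_0^{z_p}(be^{-t}-a_*)^2\,dt\ge e^{-2}\int_0^{z_p}(b-a_*e^t)^2\,dt\ge cz_p^3/L^2.$$
Thus $\bar Q\le V_0+\sum_{\text{needles}}(\varepsilon z_p-cz_p^3/L^2)$. Each summand is at most $CL\varepsilon^{3/2}\le CL^{3/2}\varepsilon\gamma$. Call a needle *found* if $t_p>\gamma/50$. Then
$$\bar Q\le V_0+\varepsilon/50+CL^{3/2}\varepsilon\gamma\cdot\#\{\text{found needles}\}.\tag{16}$$

*Step 4: few needles are found.* Put $y=\ln^{-3}n$. The window $[i\gamma,(i+1)\gamma)$ *expires* when the time spent in it reaches $\gamma L/y$, or the time spent in $[i\gamma,(i+1)\gamma+y]$ reaches 1. The total time is $L$. So on every path, the number of windows that expire is at most
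$$y/\gamma+L(y/\gamma+2)\le C/(\gamma\ln^2n).$$

Fix a window and all the other needles. Let $\sigma$ be its expiry time, capped at $L$. Let $\mathbb P_p$ be the law with its needle at $p$, and $\mathbb P_0$ the law with no needle in it.

The needle moves mass $\varepsilon$ from $p^-=p-1/K$ to $p$. This leaves $\bar N_t(u)$ unchanged for $u>p$. For $u\le p$, it changes $\bar N_t(u)$ by at most
$$\varepsilon e^{-x_t(p^-)}\big(\mathbf 1\{u=p\}+t_p(t)\big),$$
where $t_p(t)$ is the time spent at $p$ up to $t$. Before $\sigma$ we have $t_p(t)\le1$, and the valuations in $[p,p+y]$ ensure that $\bar N_t(u)\ge(y/2)e^{-x_t(p^-)-1}$ for $u\le p$.

So the two intensities (14) differ by a relative amount at most $C(\varepsilon/y)(\mathbf 1\{X_t=p\}+t_p(t))$, which is $o(1)$. By (F2), their divergence up to $\sigma$ is at most
$$Cn(\varepsilon/y)^2L\,\mathbb E_0t_p(\sigma).$$

The average of $\mathbb E_0t_p(\sigma)$ over the $q$ positions is at most $L/(yK)$. By Markov's inequality, (F2) and Jensen's inequality,
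$$\frac1q\sum_p\mathbb P_p\big(t_p(\sigma)>\gamma/50\big)\le\frac{50L}{yq}+C\sqrt{\frac{nL^2}{K^3y^3}}\le\frac C{\ln^2n}.$$
A found needle either satisfies $t_p(\sigma)>\gamma/50$ or lies in a window that expires. Hence $\gamma\,\mathbb E\#\{\text{found needles}\}\le C/\ln^2n$.

Since $L\le\ln n$, the last term of (16) has expectation $o(\varepsilon)$. By (13), (15) and (16), the average regret is at least
$$n\varepsilon\big(\tfrac1{10}-\tfrac1{50}-o(1)\big)-2\sqrt n\ge cn^{2/3}/\ln^5n.\qquad□$$
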